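# When a small memory pays: Transitions of order *m* in two-state and symmetric hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a memory be before it improves on the current observation? We estimate the state of a hidden Markov model from the latest symbol and a memory with $m$ states, updated by any time-independent rule, random or not. We find exactly when such a memory pays in two families with positive matrix entries and positively correlated dynamics: two-state models with any finite alphabet, and symmetric $n$-state, $n$-symbol models in which the correct symbol is the likeliest. Near threshold, the best reduction in error scales as the $m$th power of the distance from threshold, and the discord as the $(m-1)$th power. For the symmetric models, we also find the exact optimal memory near threshold. In that region, every memory that pays is random and breaks the symmetry between the hidden states. In the binary symmetric model, with transition probability $a$ and error probability $b$ in $(0,1/2)$, one bit pays exactly when $b(1-b)>a/(1-2a)$. The known condition for unlimited memory is $b(1-b)>a$.

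## I. Introduction

An observer of a noisy system can trust the latest measurement or weigh it against earlier ones. In a hidden Markov model (HMM) with weak noise, the earlier measurements may never change the best guess. Conditions for this go back to Drake and have been developed in information theory [1–3]. Their breakdown appears as a phase transition in models of information engines [4, 5]. Lathouwers and Bechhoefer [6] studied this transition through the *discord* between the naive and Bayesian estimates. They found it in asymmetric two-state models, in symmetric $n$-state models, and in models with more symbols than states.

The Bayesian filter stores real numbers, whereas a small physical memory has only a few states. Reference [6] briefly considers filters with intermediate time scales and suggests that they interpolate between no memory and unlimited memory. Here, we limit the *number of states* and optimize over everything else. Where is the transition for the best $m$-state memory, and what is its order?

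For a hidden state that never changes, Hellman and Cover [7] found the best performance of an $m$-state test of two hypotheses; see [8] for a survey. Wilson [9] treated observations that stop at a random time. The closest work on a changing state is by Monte and Said [10, 11], whose decisions use the memory state alone. They characterized binary environments in which two memory states suffice, and showed that the best symmetric rule can be deterministic. To our knowledge, neither the threshold for general $m$ nor the behavior near it has been determined.

We find both for positively correlated two-state and symmetric $n$-state models. The critical exponent turns out to be the number of memory states. Section II sets up the problem, and Secs. III and IV give the results for the two families. Section V compares small and unlimited memories in the simplest model. The appendices contain the proofs.

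## II. State estimation with a finite memory

The hidden state $x_t$ and the symbol $y_t$ take finitely many values. Their dynamics are given by $A_{ij}=P(x_{t+1}=i|x_t=j)$ and $B_{ij}=P(y_t=i|x_t=j)$. We assume throughout that all entries are positive, and we write $\pi$ for the stationary vector of $A$. Let $B_y$ be the diagonal matrix with entries $B_{yx}$, and put $T_y=AB_y$. For a nonnegative vector, $|v|$ is the sum of its entries.

A memory has at most $m$ states. After seeing $y_t$, it moves from $s_{t-1}$ to $s_t$ with probability $Q(s_t|s_{t-1},y_t)$. It has no clock. In a steady state, the vectors $v_s(x)=P(x_t=x,\,s_{t-1}=s)$ obey

$$
v_{s'}=\sum_{s,y}Q(s'|s,y)\,T_yv_s,\qquad \sum_s v_s=\pi. \tag{1}
$$

If there are several steady states, we allow any of them. This covers long-time averages from every initial condition. We write $w_s=|v_s|$ and discard states with $w_s=0$.

The naive estimate $\hat x_t^{\rm o}$ maximizes $P(x_t|y_t)$. The estimate with memory, $\hat x_t$, maximizes $P(x_t|y_t,s_{t-1})$, with ties going to the naive estimate. When the two differ, we say that the memory *overrules* the observation. The gain and the discord [6] are

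$$
G=P(\hat x_t^{\rm o}\ne x_t)-P(\hat x_t\ne x_t),\qquad D=2P(\hat x_t\ne\hat x_t^{\rm o}). \tag{2}
$$

A memory *pays* if $G>0$, or equivalently if $D>0$. Let $G_m$ be the largest gain with $m$ states. The maximum is attained, because the pairs $(Q,v)$ satisfying Eq. (1) form a compact set on which $G$ is continuous.

Below, $c$ and $C$ are positive constants. They may depend on $m$ but are uniform near the model under discussion. The notation $F\asymp F'$ means $cF'\le F\le CF'$.

## III. Two states and any number of symbols

Label the hidden states $1$ and $2$. Assume that the dynamics are positively correlated, $\det A>0$, and that the two columns of $B$ differ. No symmetry is required.

The *confidence* of memory state $s$ is $p_s=v_s(1)/w_s$. For $\mathbf p=(p,1-p)^{\mathsf T}$, define

$$
Z_y(p)=|T_y\mathbf p|,\qquad f_y(p)=\frac{(T_y\mathbf p)(1)}{Z_y(p)}.
$$

These are the probability of seeing $y$ and the resulting prediction for the next hidden state. Let $y^*$ maximize $B_{y1}/B_{y2}$, so that $f\equiv f_{y^*}$ is the largest of the $f_y$. Define $\Phi(p)$ as the unique solution $r\in[0,1]$ of

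$$
r=\sum_y Z_y(r)\max\{f(p),\,f_y(r)\}, \tag{3}
$$

and set $q_1=\pi(1)$ and $q_{k+1}=\Phi(q_k)$.

On seeing $y$, the estimate switches between the two hidden states at confidence $\theta_y=B_{y2}/(B_{y1}+B_{y2})$. Put

$$
\delta^+=q_m-\min\{\theta_y:\theta_y>\pi(1)\},
$$

with $\delta^+=-\infty$ if the set is empty. Define $\delta^-$ by exchanging the hidden states, and let $\delta=\max(\delta^+,\delta^-)$.

**Theorem 1.** *Consider a two-state model as above, and let $m\ge2$.*

*(a) The supremum of the confidences attainable with $m$ memory states is $q_m$.*

*(b) Suppose that no $\theta_y$ equals $\pi(1)$. Then $G_m>0$ if and only if $\delta>0$. Near any such model with $\delta=0$, on the side $\delta>0$,*

$$
G_m\asymp\delta^{\,m},\qquad D\asymp\delta^{\,m-1}, \tag{4}
$$

*where $D$ is the discord of any optimal memory.*

The proof is in App. A. If some $\theta_y$ equals $\pi(1)$, part (a) and its mirror image show that one bit already pays.

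Part (a) extends the Hellman–Cover bound to a state that switches. For $A=I$, the smallest solution of Eq. (3) multiplies the odds by the ratio of the largest to the smallest likelihood ratio, which is their factor per memory state. Our proof borrows two of their ideas: ordering memory states by confidence, and using rare transitions.

The exponent has a simple origin. To approach $q_m$, a memory must pass through all its states, each a factor $\epsilon$ rarer than the one before. The last state has probability of order $\epsilon^{m-1}$, and its confidence falls short of $q_m$ by order $\epsilon$. The gain then behaves like $\epsilon^{m-1}(\delta-C\epsilon)$, whose maximum is of order $\delta^m$.

## IV. More hidden states

We now consider the symmetric $n\times n$ model of [6], with $n\ge2$ and $0<a,b<(n-1)/n$. The matrix $A$ has diagonal entries $1-a$ and off-diagonal entries $\alpha$. The matrix $B$ has diagonal entries $1-b$ and off-diagonal entries $\beta$. We use the abbreviations

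$$
\alpha=\frac a{n-1},\qquad \beta=\frac b{n-1},\qquad \lambda=1-n\alpha>0,\qquad K=\frac{1-b}{\beta}>1.
$$

The naive estimate is $y_t$, and

$$
G=\beta\sum_{s,y}\Big[\max_x v_s(x)-Kv_s(y)\Big]_+. \tag{5}
$$

Write $T=T_1$, and define

$$
R=T(I-T)^{-1},\qquad \ell v=v(1)-Kv(2),\qquad \Delta_m=\ell R^{m-1}\pi. \tag{6}
$$

### A. Critical curves

**Theorem 2.** *In the symmetric model, for every $m\ge2$, we have $G_m>0$ if and only if $\Delta_m>0$. Equivalently, with $d=\lambda\beta(1-b)$,*

$$
\begin{pmatrix}1&-K\end{pmatrix}
\begin{pmatrix}(1-a)(1-b)-d&a\beta\\ \alpha(1-b)&(1-\alpha)\beta-d\end{pmatrix}^{m-1}
\begin{pmatrix}1\\1\end{pmatrix}>0. \tag{7}
$$

*For each $b$, this holds exactly when $a$ is below a critical value $a_m(b)$, at which $\partial_a\Delta_m<0$. These values increase strictly with $m$ to a limit $a_\infty$, and*

$$
\frac1{a_2}=\frac1{b(1-b)}+\frac n{n-1},\qquad
\frac1{a_\infty}=\frac1b+\frac1{(n-1)(1-b)}. \tag{8}
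$$

The proof is in App. B. For $n>2$, beliefs no longer lie on a line, and we order the memory states by a sequence of half-spaces instead.

The equation $a=a_\infty(b)$ is quadratic in $b$, and its smaller root is the filter threshold found in [6]. For $n\ge3$, the larger root can also lie in the allowed range. Memory then starts to pay and later stops paying as the noise increases. For $n=10$ and $a=1/2$, for example, it pays only between $b=(13-\sqrt7)/18\approx0.575$ and $b=(13+\sqrt7)/18\approx0.869$, although the symbols remain informative up to $b=0.9$.

### B. The best memory near threshold

A *ladder* for the symbol $i$ is a memory with $m$ rungs. On seeing $i$, it climbs one rung with probability $\epsilon$ and otherwise stays in place. On the top rung, it stays. Any other symbol sends it to the bottom.

**Theorem 3.** *Fix $n,m\ge2$ and a point on the curve $a=a_m(b)$. The following hold for all sufficiently nearby $(a,b)$ with $\Delta_m>0$.*

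*(a) The optimal $m$-state memory is a ladder. It is unique up to the choice of $i$ and the labeling of memory states. Its climbing probability is the unique small root of $\ell R^{m-1}(I+\epsilon R)^{-m}\pi=0$, namely*

$$
\epsilon=\frac{\Delta_m}{m\Delta_{m+1}}+O(\Delta_m^2). \tag{9}
$$

*(b) Its gain and discord are*

$$
\begin{aligned}
G_m&=b\,\Delta_{m+1}\,\epsilon^m\,[1+O(\epsilon)],\\
D&=2b\,(2-n\beta)\,|R^{m-1}\pi|\,\epsilon^{m-1}\,[1+O(\epsilon)].
\end{aligned} \tag{10}
$$

*Across the curve, $G_m$ has $m-1$ continuous derivatives, and $\partial_a^mG_m$ jumps.*

*(c) Every $m$-state memory that pays uses random transitions. Moreover, it always overrules in favor of the same hidden state.*

The proof is in App. C. If the minimal error is regarded as a free energy, the transition has order exactly $m$ in the Ehrenfest sense. By part (c), a memory that is deterministic, or that treats the hidden states symmetrically, gains nothing near threshold.

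The ladder is a timer for runs of one symbol. Its equal climbing probabilities recall the theorem of Aldous and Shepp [12] that equal stages in series give the least variable Markov timer, although we do not use that result.

## V. Small and unlimited memories compared

For $n=2$, the results become very explicit. Here $d=(1-2a)b(1-b)$, and Eq. (7) shows that memory pays exactly when

$$
\begin{aligned}
m=2:&\qquad d>a,\\
m=3:&\qquad d>a-\tfrac12\big(\sqrt{1+8a^2}-1\big),\\
m\to\infty:&\qquad d>a-2a^2.
\end{aligned} \tag{11}
$$

The last line is the known condition $b(1-b)>a$ [1, 3, 5]. One bit pays at some noise level only if $a<1/6$, compared with $a<1/4$ for unlimited memory. Just beyond its threshold, one bit gains

$$
G_2\sim\frac{(1-2b)(d-a)^2}{16a^2}. \tag{12}
$$

In App. D, we show that for each $a$ and $m$ there is at most one critical error probability, and that the transition also has order $m$ as a function of $b$. Table I gives some values.

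| $a$ | $m=2$ | $m=3$ | unlimited |
|---|---|---|---|
| 0.10 | 0.1464 | 0.1133 | 0.1127 |
| 0.15 | 0.3110 | 0.1880 | 0.1838 |
| 0.20 | never pays | 0.2981 | 0.2764 |

*Table I. Critical error probabilities of the symmetric $2\times2$ model, from Eq. (11).*

The thresholds converge to that of the Bayesian filter, but the exponents do not. Fix $a<1/4$, and let $b$ decrease to $b_{\rm c}=\frac12(1-\sqrt{1-4a})$. We show in App. D that the filter has

$$
D\asymp(b-b_{\rm c})^{\zeta},\qquad G\asymp(b-b_{\rm c})^{1+\zeta},\qquad
\zeta=\frac{-\ln(1-2a)}{\ln[(1-2a)/a]}\in(0,1). \tag{13}
$$

Continuously varying exponents of this kind are familiar from random-field Ising chains [13]. For $a=0.1$, we have $\zeta\approx0.11$, so the onset of discord is continuous but steep enough to resemble a jump. The gain exponent of the filter lies below 2, whereas that of an $m$-state memory grows without bound.

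## VI. Conclusion

We have found when an $m$-state memory pays in positively correlated two-state and symmetric $n$-state HMMs. In both families, the gain sets in with exponent $m$. In the symmetric models, the best memory near threshold devotes all its states to recognizing long runs of a single symbol.

Other constraints on memory lead to other behavior. Tottori and Kobayashi [14] studied linear Gaussian systems with a noisy continuous memory that is costly to control. They found discontinuous transitions between strategies with and without memory. Here, the only constraint is the number of states, and the onset is continuous. Our results also complement the deterministic optimal rules found within the symmetric class in [10]: in our setting, that class misses the onset altogether.

Several questions remain open. We have identified the optimal memory only in a neighborhood of the threshold, whose size may shrink with $m$. Further transitions may occur beyond it. We have also not treated anticorrelated dynamics, the diffusing particle of [6], or the exact thresholds of deterministic memories.

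## Appendix A: Proof of Theorem 1

Define

$$
g(r,p)=\sum_yZ_y(r)\max\{f(p),f_y(r)\}-r.
$$

Both $Z_y$ and $Z_yf_y$ are affine, so $g$ is convex in $r$. Also, $g(0,p)>0>g(1,p)$. Thus $g(\cdot,p)$ has one zero, $\Phi(p)$, and is positive below it and negative above it. Since $\det A>0$, each $f_y$ has positive derivative. Hence $g$ and $\Phi$ are nondecreasing in $p$. They are also continuous in the model parameters.

The map $f$ is concave and has a unique fixed point $q^*$ in $[0,1]$, with $q^*>\pi(1)$. For $p<q^*$, we have $g(q^*,p)<0$, and therefore $p<f(p)\le\Phi(p)<q^*$. The $q_k$ thus increase strictly.

We will use one observation twice:

$$
r=\Phi(p)>\pi(1)\quad\Longrightarrow\quad f_y(r)<f(p)\ \text{ for some } y. \tag{A1}
$$

Otherwise, Eq. (3) would say that $\mathbf r$ is stationary for $A$.

### 1. Upper bound on confidence

Order the memory states so that $p_1\le p_2\le\cdots$. Their weighted mean is $\pi(1)$, so $p_1\le q_1$. For $j\ge2$, put $U=\{s:s\ge j\}$ and $\mu=f(p_{j-1})$. Equation (1) gives

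$$
\begin{aligned}
\sum_{s\in U}w_s(p_s-\mu)&=\sum_{s,y}w_sZ_y(p_s)\,Q(U|s,y)\,[f_y(p_s)-\mu]\\
&\le\sum_{s\in U}\sum_yw_sZ_y(p_s)\,[f_y(p_s)-\mu]_+,
\end{aligned}
$$

because $f_y(p_s)\le\mu$ for $s\notin U$. Rearranging,

$$
\sum_{s\ge j}w_s\,g(p_s,p_{j-1})\ge0. \tag{A2}
$$

Some $s\ge j$ therefore has $p_s\le\Phi(p_{j-1})$. It follows that $p_j\le\Phi(p_{j-1})$, and by induction that $p_j\le q_j$.

### 2. Approaching the bound

For $2\le j\le m$, let $Y_j=\{y:f_y(q_j)>f(q_{j-1})\}$. This set contains $y^*$ and, by Eq. (A1), omits some symbol. The column sums of $M_j=\sum_{y\in Y_j}T_y$ are thus at most $1-\min_{y,x} B_{yx}$.

Build a memory as follows. On seeing $y^*$, a state $j<m$ moves to $j+1$ with probability $\epsilon$. On seeing $y\notin Y_j$, a state $j\ge2$ moves to state 1. In all other cases, the state stays. Equation (1) gives

$$
v_j=\epsilon\,[(I-M_j)^{-1}+O(\epsilon)]\,T_{y^*}v_{j-1}\quad(j\ge2),\qquad v_1=\pi+O(\epsilon).
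$$

Equation (3) says that $(I-M_j)\mathbf q_j$ is a positive multiple of $T_{y^*}\mathbf q_{j-1}$. By induction,

$$
p_m=q_m+O(\epsilon),\qquad w_m\asymp\epsilon^{m-1}. \tag{A3}
$$

This proves part (a).

### 3. Threshold and exponent

A pair $(s,y)$ contributes to the gain exactly when $\theta_y$ lies strictly between $\pi(1)$ and $p_s$. Its contribution is then $w_s(B_{y1}+B_{y2})|p_s-\theta_y|$. Part (a) gives the criterion $\delta>0$. Taking $\epsilon=c\delta$ in Eq. (A3), or in its mirror image, gives $G_m\ge c\delta^m$.

For the upper bound, suppose that a memory overrules in favor of state 1. Near the critical model, $q_{m-1}$ lies below every $\theta_y>\pi(1)$. The memory must therefore have $m$ states, only state $m$ overrules in this direction, and $p_m\ge q_m-\delta$.

We claim that $p_j\ge q_j-C\delta$ for every $j$. Suppose that this holds for $j+1$. Then $r=\Phi(p_j)$ lies in $[q_{j+1}-C\delta,\,q_{j+1}]$, and so exceeds $\pi(1)$. With the symbol $y$ supplied by Eq. (A1),

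$$
Z_y(r)[f(q_j)-f(p_j)]\le g(r,q_j)=g(r,q_j)-g(q_{j+1},q_j)\le C\delta.
$$

Since $f'\ge c$, the claim follows.

Now set $g_j(r)=g(r,q_{j-1})$ for $j\ge2$, and $g_1(r)=\pi(1)-r$. By Eqs. (1) and (A2), $\sum_{s\ge j}w_sg_j(p_s)\ge0$. The claim gives $g_j(p_j)\le C\delta$, while $g_j(p_s)\le-c$ for $s>j$. Hence $w_{j+1}\le C\delta w_j$, and $w_m\le C\delta^{m-1}$.

The same argument applies to overruling in favor of state 2. Thus $D\le C\delta^{m-1}$ for every memory. Each contributing pair has $|p_s-\theta_y|\le\delta$, so $G\le C\delta D$. Together with $G_m\ge c\delta^m$, these bounds prove Eq. (4). ∎

## Appendix B: Proof of Theorem 2

### 1. Runs of one symbol

The plane $v(2)=\dots=v(n)$ is invariant under $T$. In the coordinates $(v(1),v(2))$, the restriction of $T$ is a positive matrix with determinant $d$ and eigenvalues $1>\tau_+>\tau_->0$. The matrix in Eq. (7) is $T-dI$. On this plane, $R=(T-dI)/[(1-\tau_+)(1-\tau_-)]$, so Eq. (7) is equivalent to $\Delta_m>0$. For $m=2$, its left side is $(K-1)(d-\alpha)$, which gives $a_2$.

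On the same plane, put $q=v(1)/|v|$. Then $\ell v=|v|\,[q-(1-b)]/b$. The matrix $T$ multiplies $|v|$ by $Z(q)$ and sends $q$ to $f(q)$, where

$$
Z(q)=\beta[1+(K-1)q],\qquad f(q)=\alpha+\frac{\lambda Kq}{1+(K-1)q}.
$$

Let $q^*>1/n$ be the fixed point of $f$. In this appendix, $q_k$ denotes the value of $q$ for $R^{k-1}\pi$. Since $R=T+T^2+\cdots$, the number $q_{k+1}$ is a weighted average of $f(q_k),f(f(q_k)),\dots$. Hence $q_k$ increases strictly to $q^*$. In particular,

$$
\Delta_m\le0\ \Rightarrow\ \Delta_k<0\ \text{ for }k<m,\qquad\quad \Delta_m=0\ \Rightarrow\ \Delta_{m+1}>0. \tag{B1}
$$

For any vector $v\ge0$, direct multiplication gives

$$
\ell Tv=\beta\big\{\lambda K[v(1)-v(2)]-(K-1)\alpha\,[\,|v|+(K-1)v(1)]\big\}. \tag{B2}
$$

Put $\kappa=\beta[\lambda K-(K-1)^2\alpha]$ and $\chi=K(1-\alpha/\beta)$. Using $1/\beta=K+n-1$, we can rewrite Eq. (B2) as

$$
\ell Tv=\kappa\,\ell v+\beta(K-1)\,[\chi v(2)-\alpha|v|]. \tag{B3}
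$$

Evaluating this at $v=\beta(K,1,\dots,1)$ shows that

$$
q^*>1-b\iff\chi\beta>\alpha\iff a<a_\infty. \tag{B4}
$$

Next, $u=Rv$ satisfies $u=Tu+Tv$. Thus $r=q_{k+1}$ solves

$$
r-Z(r)f(r)-[1-Z(r)]f(q_k)=0.
$$

The left side is affine in $r$, with slope $1-\lambda(1-b)+\beta(K-1)[f(q_k)-\alpha]>0$. Moreover, $\partial_af(q)<0$ for $q\ge1/n$. By induction, $\partial_aq_k<0$ for $k\ge2$. Together with $q_k\uparrow q^*$ and Eq. (B4), this proves the statements about $a_m$.

Finally, define

$$
R_\epsilon=T[I-(1-\epsilon)T]^{-1}=R(I+\epsilon R)^{-1}.
$$

Consider a ladder for symbol 1, allowing each rung its own climbing probability. Let $v$ belong to a rung with climbing probability $\epsilon$, and let $u$ be the sum of the vectors of the higher rungs. Then $u=Tu+\epsilon Tv$, or $u=\epsilon R_\epsilon(u+v)$. Iterating,

$$
v_{\rm top}=\prod_{k=1}^{m-1}(\epsilon_kR_{\epsilon_k})\,\pi. \tag{B5}
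$$

If $\Delta_m>0$, then $\ell v_{\rm top}>0$ for small $\epsilon_k$, and the ladder pays. It remains to show that no memory pays when $\Delta_m\le0$.

### 2. Erasing a memory gradually

The *contrast* of a positive vector is its largest entry divided by its smallest. The contrast of a memory is the largest contrast among its $v_s$. By Eq. (5), a memory pays exactly when its contrast exceeds $K$.

Given a memory, modify it so that at each step, with probability $\xi$, its state is redrawn from the distribution $w$. For $0<\xi\le1$, the new steady state is

$$
v^\xi=\xi\sum_{t\ge0}(1-\xi)^t\,\mathcal T^t(\pi\otimes w),
$$

where $\mathcal T$ is the Markov operator in Eq. (1). All pairs $(x,s)$ have $v_s(x)>0$ and so are recurrent. Because $A$ is positive, each recurrent class consists of all hidden states paired with some set of memory states. Thus $\pi\otimes w$ and $v$ give each class the same mass, and $v^\xi\to v$ as $\xi\to0$. There are two consequences.

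* **(P1)** Each $v_s$ lies in every closed convex cone that contains $\pi$ and is preserved by all the $T_y$.
* **(P2)** Every contrast between 1 and that of the given memory is attained by a memory of the same size.

Suppose first that $a\ge a_\infty$. We show that the cone of vectors with contrast at most $K$ is preserved by each $T_y$. For $x\ne y$, the inequality $v(x)\le Kv(x')$ survives multiplication by $B_y$ and then by $A$. For $x=y$, by symmetry, we need only check that $\ell Tv\le0$. Expression (B2) decreases in each $v(j)$ with $j\ne1$. At fixed $v(1)$, it is therefore largest for $v\propto(K,1,\dots,1)$, where it is nonpositive by Eqs. (B3) and (B4). By (P1), no memory pays. From now on, we take $a<a_\infty$.

### 3. Two inequalities

Write $\ell_k=\ell R^k$. Since $RT^{-1}=I+R$, we have $\ell_kT^{-1}=\ell_{k-1}+\ell_k$.

The Perron vector of $T$ is $v^*=(q^*,\varphi,\dots,\varphi)$, with $\varphi=(1-q^*)/(n-1)$. Let $\mathcal C$ be the cone of nonnegative vectors with $v(x)\ge\varphi|v|$ for all $x$. It contains $\pi$. A normalized $v\in\mathcal C$ has $v(y)\le q^*$, so

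$$
\frac{(T_yv)(x)}{|T_yv|}\ge\alpha+\frac{\lambda v(x)}{1+(K-1)v(y)}\ge\alpha+\frac{\lambda\varphi}{1+(K-1)q^*}=\varphi.
$$

Thus $\mathcal C$ is preserved by all the $T_y$, and it contains every $v_s$.

We have $0<\beta\chi\le\kappa<(1-a)(1-b)<\tau_+$, and $\ell v^*>0$ by Eq. (B4). Evaluating Eq. (B3) at $v^*$ therefore gives $\chi\varphi>\alpha$. Hence $\ell Tv\ge\kappa\,\ell v+c|v|$ on $\mathcal C$. Apply this to $(I-T)^{-1}R^{k-1}v_s\in\mathcal C$. For some $\gamma>0$, we obtain the first inequality,

$$
\ell_kv_s\ge\frac{\kappa}{1-\kappa}\,\ell_{k-1}v_s+\gamma w_s,\qquad 1\le k\le m-1. \tag{B6}
$$

For the second, assume $\Delta_m\le0$. For $j\ne1$, the unit vector $e_j$ satisfies $Te_j=\beta(\lambda e_j+n\alpha\pi)$. Applying $\ell_kT^{-1}$ gives

$$
(1-\beta\lambda)\,\ell_ke_j=\beta\lambda\,\ell_{k-1}e_j+n\alpha\beta\,(\Delta_k+\Delta_{k+1}).
$$

Since $\ell_0e_j\le0$, Eq. (B1) and induction give $\ell_ke_j<0$ for $1\le k\le m-1$.

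Let $v$ have contrast at most $K$, let $y\ne1$, and put $z=T^{-1}T_yv=B_1^{-1}B_yv$. Then $z(1)=v(1)/K$ is a smallest entry of $z$, and $z(y)=Kv(y)>z(1)$. Hence

$$
\ell_kz=n\,z(1)\,\Delta_{k+1}+\sum_{j\ne1}[z(j)-z(1)]\,\ell_ke_j<0.
$$

By compactness, and after reducing $\gamma$, there is a $K'>K$ such that

$$
\ell_kT^{-1}T_yv\le-\gamma|v|,\qquad y\ne1,\quad 1\le k\le m-1, \tag{B7}
$$

whenever $v$ has contrast at most $K'$. By continuity, we can choose $\gamma$ and $K'$ so that Eqs. (B6) and (B7) hold for all nearby $(a,b)$, including those with $\Delta_m>0$.

### 4. Counting memory states

Suppose that some memory pays. By (P2), we may assume that its contrast lies in $(K,K']$. Relabel the hidden states and symbols so that $\ell v_s>0$ for some $s$. Define

$$
U_k=\{s:\ell_kv_s>0\},\qquad u_k=\sum_{s\in U_k}v_s,\qquad J_k=P(s_t\in U_{k-1},\,y_t\ne1).
$$

By Eq. (B6), $\emptyset\ne U_0\subseteq U_1\subseteq\dots\subseteq U_{m-1}$.

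Sum Eq. (1) over $s'\in U_{k-1}$, apply $\ell_kT^{-1}$, and use Eq. (B7):

$$
(\ell_{k-1}+\ell_k)\,u_{k-1}\le\sum_sQ(U_{k-1}|s,1)\,\ell_kv_s-\gamma J_k.
$$

The terms with $s\in U_{k-1}$ total at most $\ell_ku_{k-1}$. Those with $s\notin U_k$ are nonpositive. Therefore

$$
0<\ell_{k-1}u_{k-1}+\gamma J_k\le\sum_{s\in U_k\setminus U_{k-1}}Q(U_{k-1}|s,1)\,\ell_kv_s. \tag{B8}
$$

Every inclusion is thus strict. With at most $m$ memory states, $U_k$ must have exactly $k+1$ elements, and $U_{m-1}$ contains every state. But then $\Delta_m=\sum_s\ell_{m-1}v_s>0$. So no memory pays when $\Delta_m\le0$. ∎

## Appendix C: Proof of Theorem 3

We work near the critical point, where Eqs. (B6) and (B7) hold and $\Delta_{m+1}\ge c$. Write $\Delta=\Delta_m>0$.

### 1. Structure of a memory that pays

First consider a memory with contrast in $(K,K']$. The counting argument of App. B applies. Number the memory states so that $U_k=\{0,\dots,k\}$, and put $\epsilon_k=Q(U_{k-1}|k,1)$. Equation (B8) becomes

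$$
0<\ell_{k-1}u_{k-1}+\gamma J_k\le\epsilon_k\,\ell_kv_k. \tag{C1}
$$

We show by downward induction that $\ell_ku_k\le C\Delta|u_k|$. This holds for $k=m-1$, since $u_{m-1}=\pi$. Suppose that it holds for some $k\ge1$. In the sum $\ell_ku_k=\ell_ku_{k-1}+\ell_kv_k$, the first term is at least $\gamma|u_{k-1}|$ by Eq. (B6), and the second is positive. For small $\Delta$, it follows that

$$
|u_{k-1}|\le C\Delta w_k,\qquad \ell_kv_k\le C\Delta w_k. \tag{C2}
$$

Equation (1) gives $|u_{k-1}|\ge\beta\epsilon_kw_k$. Combining this with Eqs. (C1) and (C2),

$$
0<\epsilon_k\le C\Delta,\qquad \ell_{k-1}u_{k-1}+\gamma J_k\le C\Delta|u_{k-1}|, \tag{C3}
$$

which completes the induction.

In particular, $v_0(1)/v_0(2)\le K+C\Delta$. The same reasoning applies to every pair of hidden states whose ratio exceeds $K$. Thus no memory has contrast in $(K+C\Delta,K']$. By (P2), no memory has contrast above $K'$ either. The estimates therefore hold for *every* memory that pays.

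Since $0<\epsilon_k<1$, such a memory is not deterministic. By Eqs. (C2) and (C3), its state $m-1$ has probability $1-O(\Delta)$, and

$$
P(y_t=1\,|\,s_t\ne m-1)=1-O(\Delta).
$$

The label 1 is thus determined by the memory: it is the usual last symbol when the memory is outside its most probable state. Repeating the argument for any pair with $v_s(x)>Kv_s(y)$ must therefore give $x=1$. This proves part (c).

### 2. The optimal memory is a ladder

Define $\tilde\ell_0=\ell$ and $\tilde\ell_k=\tilde\ell_{k-1}R_{\epsilon_k}$. Then

$$
\tilde\ell_k=\ell_k+O(\Delta),\qquad \tilde\ell_kT^{-1}=\tilde\ell_{k-1}+(1-\epsilon_k)\tilde\ell_k.
$$

For $s<k$, Eq. (B6) gives $\ell_kv_s\ge\gamma w_s$. For $s>k$, we have $\ell_{k+1}v_s\le C\Delta w_s$, by Eq. (C2) if $s=k+1$ and by the definition of $U_{k+1}$ otherwise. Equation (B6) then gives $\ell_kv_s\le-cw_s$. These strict signs, and the one in Eq. (B7), survive the replacement of $\ell_k$ by $\tilde\ell_k$.

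Now sum Eq. (1) over $s'\in U_{k-1}$ and apply $\tilde\ell_kT^{-1}$. The signs just established give

$$
[\tilde\ell_{k-1}+(1-\epsilon_k)\tilde\ell_k]\,u_{k-1}\le\tilde\ell_ku_{k-1}+\epsilon_k\tilde\ell_kv_k,
$$

that is, $\tilde\ell_{k-1}u_{k-1}\le\epsilon_k\tilde\ell_ku_k$. Chaining these inequalities,

$$
\ell v_0\le H(\epsilon_1,\dots,\epsilon_{m-1})\equiv\ell\prod_{k=1}^{m-1}(\epsilon_kR_{\epsilon_k})\,\pi. \tag{C4}
$$

Equality requires three conditions for every $k$:

* $Q(U_{k-1}|s,1)=1$ for $s<k$;
* $Q(U_{k-1}|s,1)=0$ for $s>k$;
* $Q(U_{k-1}|s,y)=0$ for all $s$ and all $y\ne1$.

These conditions describe a ladder for symbol 1, with top rung $0$ and climbing probabilities $\epsilon_k$.

Take an optimal memory, and give the label 2 to the symbol that contributes most to Eq. (5). By part (c),

$$
G_m\le(n-1)\beta\,\ell v_0\le bH.
$$

Conversely, by Eqs. (5) and (B5), a ladder with arbitrary climbing probabilities gains at least $b$ times its own value of $H$. Equality must therefore hold in Eq. (C4). The optimal memory is a ladder, and its probabilities maximize $H$. By Eq. (C3), the maximum is interior.

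### 3. The climbing probabilities

Let $r_\pm=\tau_\pm/(1-\tau_\pm)$. Expanding $\pi$ in eigenvectors of $T$ gives

$$
H=H_++H_-,\qquad H_\pm\propto\prod_k\frac{\epsilon_kr_\pm}{1+\epsilon_kr_\pm}.
$$

The condition $\partial H/\partial\epsilon_k=0$ reads

$$
H+\epsilon_k(r_-H_++r_+H_-)=0.
$$

Since $H>0$, all the $\epsilon_k$ have a common value $\epsilon$. Because $\partial_\epsilon(\epsilon R_\epsilon)=R(I+\epsilon R)^{-2}$, the condition becomes

$$
0=\ell R^{m-1}(I+\epsilon R)^{-m}\pi=\Delta_m-m\Delta_{m+1}\epsilon+O(\epsilon^2). \tag{C5}
$$

By the implicit function theorem, there is a unique small root. It equals $\Delta_m$ times a positive analytic function of $(a,b)$. This proves part (a).

Writing $R_\epsilon^{m-1}=R^{m-1}(I+\epsilon R)^{-m}(I+\epsilon R)$ and using Eq. (C5), we find

$$
G_m=b\,\epsilon^m\,\ell R_\epsilon^m\pi.
$$

This gives the first line of Eq. (10). It also shows that $G_m$ is $[\Delta_m]_+^m$ times a positive analytic function. Since $\partial_a\Delta_m\ne0$, the statement about derivatives follows.

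Finally, only the top rung overrules, and it does so on every symbol other than 1. Its probability is $w_0=\epsilon^{m-1}|R_\epsilon^{m-1}\pi|$, and its confidence is $q=1-b+O(\epsilon)$. Thus $D=2w_0[1-Z(q)]$, with $1-Z(1-b)=b(2-n\beta)$. This proves part (b). ∎

## Appendix D: Calculations for the symmetric 2 × 2 model

### 1. Dependence on the error probability

Let $h_k$ be the left side of Eq. (7) with exponent $k$, divided by $1-K$. Then $G_m>0$ exactly when $h_{m-1}<0$. For $n=2$, the Cayley–Hamilton theorem gives

$$
h_0=1,\qquad h_1=a-d,\qquad h_{k+1}=(1-a-2d)\,h_k-d(a+d)\,h_{k-1}.
$$

This yields the first two lines of Eq. (11). Equation (12) follows from Eqs. (9) and (10), using $\Delta_{k+1}=(1-K)h_k/[2(a+d)^k]$.

Fix $a$, and suppose that $h_{m-1}=0$ at some $b$. By Eq. (B1), all the earlier $h_k$ are positive there. The ratios $t_k=h_k/h_{k-1}$ obey

$$
t_1=a-d,\qquad t_{k+1}=1-a-2d-\frac{d(a+d)}{t_k}.
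$$

By induction, $\partial t_k/\partial d<0$ for $k\le m-1$. Since $d$ has positive derivative in $b$, we have $\partial_bh_{m-1}<0$ at every zero. There is therefore at most one zero, and it is simple. By App. C, $\partial_b^mG_m$ jumps there.

### 2. Exponent of the Bayesian filter

The filter's prediction $p$ for state 1 stays in $[1-q^*,q^*]$. It overrules symbol 2 exactly when $p>1-b=q^*-e$, where this equation defines $e$. By Eq. (B3), $f(1-b)-(1-b)$ has a simple zero at $b_{\rm c}$. Since $f'(q^*)=\tau_-/\tau_+<1$, we have $e\asymp b-b_{\rm c}$.

Immediately after a symbol 2, we have $p\le1/2+O(e)$, which is bounded away from $q^*$. The map $f$ is fractional linear, and its other fixed point lies outside $[0,1]$. After $k$ further symbols 1, it follows that $q^*-p\asymp(\tau_-/\tau_+)^k$, uniformly in the earlier history. The probability that the last $k$ symbols are all 1 is $|T^k\pi|\asymp\tau_+^k$. Hence

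$$
P(p>q^*-e)\asymp P(p>q^*-e/2)\asymp e^{\zeta(b)},\qquad \zeta(b)=\frac{-\ln\tau_+}{\ln(\tau_+/\tau_-)}.
$$

By symmetry, $D\asymp P(p>1-b)$ and $G=2\,\mathbb E[p-(1-b)]_+$. Thus $D\asymp e^{\zeta(b)}$ and $G\asymp e^{1+\zeta(b)}$.

At $b_{\rm c}$, the matrix $T$ has trace $1-a$ and determinant $a(1-2a)$, so $\tau_+=1-2a$ and $\tau_-=a$. Since $\zeta(b)-\zeta(b_{\rm c})=O(e)$, we may replace $\zeta(b)$ by $\zeta(b_{\rm c})$, which gives Eq. (13). The bound $\zeta<1$ is equivalent to $(1-4a)(1-a)>0$. ∎
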